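# Linear-Time LiDAR-Inertial Odometry in an Unknown Lipschitz Scene: Root-$n$ Accuracy without Correspondences and Efficiency away from Occluding Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-sample optimality results for LiDAR-inertial filters assume that every return lies on a known plane. In odometry the scene is unknown, and two scans need not hit any common point. We treat this setting for a fixed number of scans, each with $n$ beams on a known grid and independent range noise of unknown variance. The scene must have solid obstacles and Lipschitz range images on the windows of beams that are used. The windows must be known or detectable, and we detect them for polyhedra in general position. First, we construct an invariant Kalman update that costs $O(n)$ and matches no points. When the inertial prediction error is asymptotically Gaussian of order $n^{-1/2}$, the update is $\sqrt n$-consistent and asymptotically normal, and its reported covariance is asymptotically correct. Second, we obtain the same properties without any initial guess, provided that the relative poses are identifiable in a known compact set and have nonsingular information. Third, for Gaussian noise and windows that avoid occluding contours, we determine the exact information bound for the unknown scene and prove that both estimators attain it in the local asymptotic minimax sense.

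## I. Introduction

### A. Background and Contributions

A LiDAR delivers many measurements per scan, which invites an asymptotic theory of odometry. Li et al. [1] began such a theory. Their efficient invariant Kalman filter computes a $\sqrt n$-consistent pose by bias elimination and refines it at cost $O(n)$. It asymptotically matches the fusion of the prediction with the maximum likelihood pose.

In that analysis, the plane belonging to each return is known. An odometry system such as [2] must instead infer the planes from earlier scans, which are as noisy as the current one. Estimating the surface first does not obviously help. The minimax rate for a Lipschitz range image is only $n^{-1/4}$ [3], so even a second-order effect of the map error can be as large as the pose error. It is therefore unclear what accuracy is possible in an unknown scene, and whether it can be reached in linear time.

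This paper answers both questions by comparing the *free space* that the beams sweep. Where two scans see the same surface, they sweep the same free space next to it. A smooth function supported there has exactly the same integral over both swept volumes. Each integral is smooth in the pose and can be estimated at rate $n^{-1/2}$, although the surface cannot.

The contributions below concern a fixed number of scans, each taken from one pose along known beam directions. They assume a solid Lipschitz scene and known or detectable windows (Assumptions 1 and 2).

(i) We construct a bias-eliminated update of cost $O(n)$ that needs no map, correspondences or noise calibration. With an asymptotically Gaussian inertial error of order $n^{-1/2}$, its error is asymptotically normal with an explicit covariance. Degenerate scenes such as corridors are allowed (Theorem 1).

(ii) Without a prediction, we obtain a $\sqrt n$-consistent, asymptotically normal estimator of the relative poses at cost $O(n)$. It requires identifiability in a known compact set and nonsingular information (Theorem 2).

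(iii) For Gaussian noise and windows that avoid occluding contours, no estimator using the same beams has smaller local asymptotic minimax risk (Theorem 3).

(iv) For Lipschitz polyhedra with no sensor in the plane of a face, the windows are found automatically, so (i) and (ii) apply in the presence of occlusions (Proposition 2).

### B. Links and differences with existing literature

*Large-sample filters.* We use the invariant error of Barrau and Bonnabel [4]. The combination of bias elimination, virtual measurements and Gauss–Newton refinement follows [1] and the related two-view estimator [5]. Both of these works take correspondences as given.

*Accuracy of scan matching.* Censi derived the Cramér–Rao bound for range-finder localization in a known map [6]. For an unknown map, he bounded the information in terms of known-map information matrices [7]. This is the closest earlier result. We compute the information itself and attain it. The covariance of the iterative closest point method is studied in [8], and the treatment of map error in deployed filters is examined in [9]. We know of no earlier efficiency theorem for rigid registration of range scans of a nonparametric surface.

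*Volumetric registration.* Volumetric fusion goes back at least to [10], and alignment of distance or occupancy fields appears in [11], [12]. Registering shapes by equating integrals of test functions is also an existing idea [13]. Our contribution is a choice of integrals, bias correction and weights that provably loses no information. A different route without correspondences assumes an algebraic surface [14].

*Semiparametric estimation.* Shifts of an unknown regression function are studied in [15]–[17]. A rigid motion acts on a range image in a more complicated way: it mixes the argument with the value and changes the part that is seen. Our correction term is an instance of classical second-order bias correction for smooth functionals [18].

### C. Organization of the paper

Section II collects preliminaries, and Section III gives the model. Sections IV and V describe prediction and update. Section VI states the main theorems, Section VII gives examples, and Section VIII concludes. Proofs are in the appendices.

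**Notation.** We write $x_+=\max(x,0)$, $\otimes$ for the Kronecker product and $\Rightarrow$ for convergence in distribution. The symbol $\tilde O$ hides powers of $\log n$. Constants may depend on the scene, the poses and the noise law, but not on $n$ or on the voxel considered.

## II. Preliminaries

### A. Lie groups

A pose $T=(R,p)\in SE(3)$ acts by $Ty=Ry+p$. A vector $\xi\in\mathbb R^6$ generates the divergence-free field $f_\xi(x)=\xi_{1:3}\times x+\xi_{4:6}$. An extended pose $X\in SE_2(3)$ also contains a velocity, and dropping it is a homomorphism onto $SE(3)$.

Bold letters denote $m$-tuples, with group operations applied componentwise. The matrix $E\in\mathbb R^{6m\times9m}$ drops the velocity coordinates. Near zero,
$$\log(\exp\xi\,\exp\eta)=\xi+\eta+O(|\xi||\eta|).\tag{1}$$

### B. Estimation theory

We use the losses $\ell(x)=\min\{x^\top Mx,C\}$ with $M\succ0$ and $C>0$. An undefined logarithm is assigned the loss $C$.

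**Lemma 1** (Local asymptotic minimax theorem [19, Thm. 3.11.5]). *Suppose that, for every $\tau\in\mathbb R^d$,*
$$\log\frac{d\mathbb P_{n,\tau}}{d\mathbb P_{n,0}}=\tau^\top\Delta_n-\tfrac12\tau^\top\mathcal I\tau+o_p(1),\qquad \Delta_n\Rightarrow\mathcal N(0,\mathcal I)$$
*under $\mathbb P_{n,0}$, with $\mathcal I\succ0$. Then all estimators $\hat\tau_n$ satisfy*
$$\sup_{\mathcal F\text{ finite}}\liminf_n\max_{\tau\in\mathcal F}\mathbb E_{n,\tau}\ell(\hat\tau_n-\tau)\ge\mathbb E\,\ell(\mathcal N(0,\mathcal I^{-1})).$$

For Lipschitz surfaces we use Rademacher's theorem, the area formula, Lebesgue differentiation and the divergence theorem [20].

## III. Sensor Models and Problem Formulation

### A. Measurement model of the LiDAR

The free space is an unknown bounded open set $\Omega\subset\mathbb R^3$. Scans $k=1,\dots,m$ are taken from poses $T_k=(R_k,p_k)$ with $p_k\in\Omega$. We identify the LiDAR and IMU frames.

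Let $Q=(0,1)^2$. The scan pattern is a known smooth embedding $u$ of a neighbourhood of $\bar Q$ into the unit sphere, such as an azimuth–elevation chart. Its solid-angle density is $\gamma=|\partial_1u\times\partial_2u|$. The true range and the point hit are
$$\rho_k(s)=\inf\{r>0:T_k(ru(s))\notin\Omega\},\qquad x_k(s)=T_k(\rho_k(s)u(s)).$$
Thus $\rho_-\le\rho_k\le\rho_+$ for some positive constants $\rho_\pm$.

Divide $Q$ into $n=N^2$ square pixels with centres $s_i$. The measurements are
$$r_{ki}=\rho_k(s_i)+\sigma_k(s_i)\epsilon_{ki}.\tag{2}$$
The $\epsilon_{ki}$ are i.i.d. with mean zero, variance one and all moments finite. Each unknown function $\sigma_k$ lies between two positive constants and is continuous almost everywhere.

### B. Model of the scene

Scan $k$ is used on an open *window* $U_k\subset Q$. Define the margin, the visible surface and the swept volume by
$$d_k(s)=\operatorname{dist}(s,\mathbb R^2\setminus U_k),\qquad S_k=x_k(U_k),$$
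$$V_k=\{T_k(ru(s)):s\in U_k,\ 0<r<\rho_k(s)\}.$$

**Assumption 1** (Solid Lipschitz scene). For some unknown $L\ge1$ and all $k$:

(a) $\rho_k$ is $L$-Lipschitz on every convex subset of $U_k$;

(b) for each $s\in U_k$, the sets $V_k$ and $\Omega$ coincide in the ball of radius $d_k(s)^L/L$ about $x_k(s)$.

Part (b) says that there is solid material behind the visible surface. The surfaces $S_k$ may have creases, may overlap only partly, and need not lie in a parametric family.

### C. Problem formulation

**Problem 1** (Information bound). Determine the best asymptotic accuracy for the trajectory when $\Omega$ is unknown.

**Problem 2** (Efficient update). Attain that accuracy with $O(n)$ operations.

## IV. Prediction in the Filter

Let $\mathbf X$ be the true extended poses. Let $\bar{\mathbf X}$ be their prediction by IMU integration, with pose part $\bar{\mathbf T}$. Put $\bar\xi_n=\sqrt n\log(\mathbf X\bar{\mathbf X}^{-1})$. Our inertial model is
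$$\bar\xi_n\Rightarrow\mathcal N(0,P),\qquad \bar{\mathbf X}\text{ independent of the range noise},\tag{3}$$
with $P\succ0$ known. In the linear error propagation of [1], [4], $P$ is the joint covariance of a Gauss–Markov chain in $\mathbb R^9$.

The scaling in (3) is the one in which both sensors contribute to the pose at leading order. Section V-D covers a prediction that is inaccurate or absent.

## V. Update in the Filter

### A. Compression of a scan

Group the pixels into closed square *cells* of $q\times q$ pixels, where $q=\lfloor n^{1/5}\rfloor$. A cell $c$ has centre $s_c$ and side $h=q/N\asymp n^{-3/10}$. One pass computes the sample mean $\bar r_{kc}$ and the sample variance $\hat\sigma_{kc}^2$, with divisor $q^2-1$, of the ranges in each cell. The raw scan is not needed again.

Extend the grid of cells over the plane. A set $\mathcal C_k$ of cells in $\bar Q$ is *retained*, and all others are *discarded*.

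**Assumption 2** (Known or detectable windows). For some $\beta_0>0$, with probability tending to one, every retained cell lies in $U_k$, and every cell farther than $n^{-\beta_0}$ from $\mathbb R^2\setminus U_k$ is retained.

For a known window, it suffices to retain the cells inside it.

Let $\hat d_k(s)$ be the distance from the centre of the cell containing $s$ to the nearest centre of a discarded cell. If $y=ru(s)$ with $r>0$ and $s\in Q$, write $d_k[y]=d_k(s)$ and $\hat d_k[y]=\hat d_k(s)$. For other $y$, set both to zero.

### B. Free-space volumes as virtual measurements

Put $\delta=1/\log n$ and $\zeta=1/\log\log n$. Let $\chi\ge0$ be the centred tensor-product quintic B-spline on $\mathbb R^3$, and define the *voxels*
$$\chi_a(x)=\chi(x/\delta-a),\qquad a\in\mathbb Z^3.$$
They are $C^4$, sum to one, and vanish outside $B(\delta a,6\delta)$. Only voxels with $|a|\le\delta^{-2}$ are used. For large $n$ these include all voxels near $\Omega$.

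For a candidate pose $T$, set
$$\Phi_{a,T}(s,r)=\gamma(s)\int_0^r\chi_a(T(tu(s)))\,t^2\,dt.$$
In polar coordinates,
$$\int_{U_k}\Phi_{a,T_k}(s,\rho_k(s))\,ds=\int_{V_k}\chi_a.\tag{4}$$
Suppose the voxel is near $S_k$ and away from the edge of the window. Then (4) equals $\mu_a=\int_\Omega\chi_a$, which does not depend on $k$. These numbers serve as landmarks. Their virtual measurements are
$$\hat y_{ak}(T)=h^2\sum_{c\in\mathcal C_k}\Big[\Phi_{a,T}(s_c,\bar r_{kc})-\frac{\hat\sigma_{kc}^2}{2q^2}\,\partial_r^2\Phi_{a,T}(s_c,\bar r_{kc})\Big].\tag{5}$$

**Remark 1** (Role of bias elimination). Without the correction in (5), the noise contributes a bias $\tilde O(q^{-2})$, and the variation of the surface contributes $\tilde O(q^2/n)$. No cell size makes both bounds $o(n^{-1/2})$. The correction lowers the first to $\tilde O(q^{-3})$.

### C. Weights and Kalman update

For $w\in[0,\infty)^m$ define
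$$\Lambda(w)=\operatorname{diag}(w)-\frac{ww^\top}{\mathbf 1^\top w},\qquad \Lambda(0)=0.$$
Then $y^\top\Lambda(w)y=\min_\mu\sum_kw_k(y_k-\mu)^2$. The map $\Lambda$ is Lipschitz and homogeneous of degree one. Also $\Lambda(w)\mathbf 1=0$, and row and column $k$ vanish when $w_k=0$.

Given linearization poses $\tilde{\mathbf T}$, compute
$$\hat H_{ak}=\nabla_\xi\,\hat y_{ak}(\exp(\xi)\tilde T_k)\big|_{\xi=0}\in\mathbb R^6,$$
$$\hat v_{ak}=h^2\sum_{c\in\mathcal C_k}\chi_a\big(\tilde T_k(\bar r_{kc}u(s_c))\big)\,\gamma(s_c)^2\bar r_{kc}^4\hat\sigma_{kc}^2,$$
$$\hat\omega_{ak}=W\big(\hat d_k[\tilde T_k^{-1}(\delta a)],\hat v_{ak}\big),\qquad W(d,v)=\min\{1,(d/\zeta-1)_+\}\,\frac{v}{v^2+\delta^6}.$$
The weight is a regularized inverse of $\hat v_{ak}$, switched off near the edge of the window.

Consider the cost $\sum_{a,k}\hat\omega_{ak}(\hat y_{ak}(T_k')-\mu_a)^2$ and eliminate the $\mu_a$. Let $\hat B_a=\operatorname{diag}(\hat H_{a1},\dots,\hat H_{am})\in\mathbb R^{6m\times m}$. The Gauss–Newton matrix and the estimating function are
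$$\hat J=\sum_a\hat B_a\Lambda(\hat\omega_a)\hat B_a^\top,\qquad \Psi(\mathbf T')=\sum_a\hat B_a\Lambda(\hat\omega_a)\,\hat y_a(\mathbf T'),\tag{6}$$
where $\hat y_a(\mathbf T')$ has entries $\hat y_{ak}(T_k')$.

**Algorithm 1** (Inertial update).

1. Compress the scans and form (6) with $\tilde{\mathbf T}=\bar{\mathbf T}$.
2. Set $\hat\Sigma=(P^{-1}+E^\top\hat JE)^{-1}$.
3. Return $\hat{\mathbf X}=\exp(-\hat\Sigma E^\top\Psi(\bar{\mathbf T}))\bar{\mathbf X}$ with covariance $\hat\Sigma/n$.

The weights and Jacobians of scan $k$ use only that scan and $\bar T_k$. For a Gauss–Markov prediction, the current state can therefore be computed by a linear Kalman recursion. Its state consists of the invariant error and the $\mu_a$, which have a diffuse prior.

### D. A $\sqrt n$-consistent pose without a prediction

Fix $T_1=I$, and let $\mathcal K$ be a known compact set of such pose tuples containing $\mathbf T$. The subscript $\circ$ deletes the coordinates of the first pose.

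A coarse estimate comes from requiring that no scan place a surface inside the free space of another. If $y=ru(s)$ with $r>0$ and $s$ in a cell $c\in\mathcal C_l$, put
$$\hat D_l(y)=\min\{r\hat d_l(s),\ \bar r_{lc}-r\}_+.$$
For other $y$ put $\hat D_l(y)=0$. Define
$$\hat{\mathcal E}(\mathbf T')=\max_{k\ne l}\ \max_{c\in\mathcal C_k}\hat D_l\big((T_l')^{-1}T_k'(\bar r_{kc}u(s_c))\big).$$

**Algorithm 2** (Update without a prediction).

1. Compress the scans. Minimize $\hat{\mathcal E}$ over a precomputed $n^{-1/(20m)}$-net of $\mathcal K$ with $O(n^{3/10})$ points, obtaining $\tilde{\mathbf T}$.
2. Form (6) and set $\mathbf T^{(0)}=\tilde{\mathbf T}$.
3. Keeping the first pose fixed, repeat $\mathbf T^{(j+1)}=\exp(-\hat J_\circ^{-1}\Psi_\circ(\mathbf T^{(j)}))\mathbf T^{(j)}$ for $\lceil\log n\rceil$ steps.
4. Return the last iterate $\hat{\mathbf T}$ with covariance $\hat J_\circ^{-1}/n$.

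A pseudoinverse is used if $\hat J_\circ$ is singular.

**Remark 2** (Cost). Count arithmetic, elementary functions and evaluations of $u$, $u^{-1}$ and $\gamma$ as unit operations. Compression costs $O(n)$ and leaves $O(n^{3/5})$ cells.

Tabulating $\hat d_k$ by rows and then by columns costs $O(h^{-3})=O(n^{9/10})$. The search also costs $O(n^{9/10})$. Each $\Phi_{a,T}$ integrates a polynomial on boundedly many intervals, so the remaining steps cost $\tilde O(n^{3/5})$. Both algorithms thus need one pass over the data and $o(n)$ further operations.

## VI. Asymptotic Property Analysis

### A. The information matrix of an unknown scene

By Assumption 1, each $S_k$ is a relatively open Lipschitz piece of $\partial\Omega$. Let $S=\bigcup_kS_k$, and let $\nu$ be the unit normal pointing out of $\Omega$. On $S_k$, the incidence cosine $\cos\alpha_k=\nu^\top R_ku$ is bounded below, and
$$\gamma\rho_k^2\,ds=\cos\alpha_k\,dS.\tag{7}$$
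In particular, $S$ has finite area. Define
$$g(x)=\begin{bmatrix}x\times\nu\\ \nu\end{bmatrix},\qquad w_k=\frac{1}{\sigma_k^2\gamma\rho_k^2\cos\alpha_k}\ \text{ on }S_k,\qquad w_k=0\ \text{ on }S\setminus S_k.$$
Thus $g^\top\xi=\nu^\top f_\xi$. The central quantity of the paper is
$$\boxed{\ J=\int_S\Lambda(w)\otimes gg^\top\,dS.\ }\tag{8}$$
Equivalently, for $\xi=(\xi_1,\dots,\xi_m)\in\mathbb R^{6m}$,
$$\xi^\top J\xi=\min_{\kappa\in L^2(S)}\sum_k\int_Sw_k(g^\top\xi_k-\kappa)^2dS=\sum_{k<l}\int_S\frac{w_kw_l}{\mathbf 1^\top w}\big(g^\top(\xi_k-\xi_l)\big)^2dS.\tag{9}$$
So $J$ measures the part of a pose perturbation that no normal displacement $\kappa$ of the scene can imitate. It vanishes on a common motion of all poses.

### B. Asymptotic normality

**Proposition 1** (Expansion of the update). *Let Assumptions 1 and 2 hold. Suppose $\log(\tilde{\mathbf T}\mathbf T^{-1})=O_p(n^{-\beta})$ for some $\beta>0$, where $\tilde{\mathbf T}$ may depend on the scans. Then:*

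*(i) $\hat J\to J$ in probability.*

*(ii) For each $\beta'>0$, uniformly in $|\xi|\le n^{-\beta'}$,*
$$\Psi(\exp(\xi)\mathbf T)=\Psi(\mathbf T)+J\xi+o_p(1)|\xi|.$$

*(iii) $\sqrt n\,\Psi(\mathbf T)=Z_n+o_p(1)$, where $Z_n$ is a deterministic linear function of the $\epsilon_{ki}$ and $Z_n\Rightarrow\mathcal N(0,J)$.*

The proof is in Appendix A.

**Theorem 1** (Inertial odometry). *Under Assumptions 1 and 2 and model (3), Algorithm 1 satisfies*
$$\sqrt n\log(\hat{\mathbf X}\mathbf X^{-1})\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=(P^{-1}+E^\top JE)^{-1},$$
*and $\hat\Sigma\to\Sigma$ in probability. No rank condition on $J$ is required.*

Call $\mathbf T'$ *compatible* if $T_k'T_k^{-1}S_k$ and $T_l'T_l^{-1}V_l$ are disjoint for all $k\ne l$. The true tuple is compatible. For any compatible tuple, the union of the displaced volumes stops each beam in the windows at its original range. Uniqueness of the compatible tuple is therefore the natural identifiability condition.

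**Theorem 2** (Estimation without an initial guess). *Let Assumptions 1 and 2 hold. Suppose $J_\circ\succ0$ and $\mathbf T$ is the only compatible tuple in $\mathcal K$. Then Algorithm 2 satisfies*
$$\sqrt n\log(\hat{\mathbf T}\mathbf T^{-1})_\circ\Rightarrow\mathcal N(0,J_\circ^{-1}),$$
*and $\hat J_\circ\to J_\circ$ in probability.*

Both theorems are proved in Appendix B.

### C. Optimality

Call the windows *contour-free* if each $\partial U_k$ has measure zero and Assumption 1 also holds on open sets $U_k'\supset\bar U_k$ in the domain of $u$.

Let $\tau=(\xi,b)$ with $\xi\in\mathbb R^{9m}$ and $b\in C_c^\infty(\mathbb R^3;\mathbb R^3)$. Write $\mathbb P_{n,\tau}$ for the law of the data when the trajectory and the scene are
$$\mathbf X_\tau=\exp(\xi/\sqrt n)\mathbf X,\qquad \Omega_\tau=(\mathrm{id}+b/\sqrt n)(\Omega).$$
The functions $\sigma_k$ are held fixed. The local minimax risk of an estimator sequence $\check{\mathbf X}$ is
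$$\mathcal R(\check{\mathbf X})=\sup_{\mathcal F\text{ finite}}\liminf_n\max_{\tau\in\mathcal F}\mathbb E_{n,\tau}\,\ell\big(\sqrt n\log(\check{\mathbf X}\mathbf X_\tau^{-1})\big).$$
Without an IMU, use the same definition for poses $2,\dots,m$, with $\xi\in\mathbb R^{6m}$ and $\xi_1=0$.

**Theorem 3** (Exact information bound). *Let Assumption 1 hold with known contour-free windows, and let the range noise be Gaussian. Consider all estimators that use only the beams in the windows. They may know the $\sigma_k$.*

*(i) Suppose they also observe $\bar{\mathbf X}=\exp(-z/\sqrt n)\mathbf X_\tau$, with $z\sim\mathcal N(0,P)$ independent of the ranges. Then*
$$\mathcal R(\check{\mathbf X})\ge\mathbb E\,\ell(\mathcal N(0,\Sigma)),$$
*with equality for Algorithm 1.*

*(ii) Without an IMU, and under the conditions of Theorem 2,*
$$\mathcal R(\check{\mathbf T})\ge\mathbb E\,\ell(\mathcal N(0,J_\circ^{-1})),$$
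*with equality for Algorithm 2.*

The proof is in Appendix C. Under its hypotheses, the theorem solves Problems 1 and 2. The lower bound uses only smooth deformations, so knowing that the scene is $C^\infty$ would not lower it.

## VII. Examples

### A. Convex rooms

In any bounded convex room, the whole boundary is visible from each interior point and the radial function is Lipschitz. Assumption 1 holds with $U_k=Q$, and these windows are contour-free. Theorem 3 then compares our estimators with every estimator that uses the complete scans.

### B. Polyhedral scenes with occlusions

*Flag* a cell in $\bar Q$ if its mean range differs by more than $n^{-1/7}$ from that of another such cell whose centre is within $10h$ of its own. Retain the cells in $\bar Q$ that are farther than $n^{-1/9}$ from all flagged cells and from $\partial Q$. With a distance table this costs $O(n^{9/10})$.

**Proposition 2** (Automatic windows). *Let $\Omega$ be a bounded Lipschitz domain with finitely many polygonal faces. Suppose no $p_k$ lies in the plane of a face. Then there are windows of full measure in $Q$ that satisfy Assumption 1, and the rule above satisfies Assumption 2 for them.*

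The proof is in Appendix D. No planes are segmented or fitted.

### C. The price of an unknown map

For two scans, (9) gives
$$J_\circ=\int_{S_1\cap S_2}\frac{w_1w_2}{w_1+w_2}\,gg^\top dS.$$
With a known map, scan $k$ would have information $F_k=\int w_kgg^\top dS$. Suppose both matrices are invertible. Restricting $\kappa$ in (9) to the rigid displacements $g^\top\eta$ yields
$$J_\circ^{-1}\succeq F_1^{-1}+F_2^{-1}.$$
This is a bound of the type studied in [7]. It is an equality when $w_1=w_2$, and the covariance is then exactly twice its known-map value. It can also be arbitrarily loose, because $J_\circ$ depends only on the overlap. In the setting of Theorem 3(ii), the known-map covariance $F_2^{-1}/n$ is unattainable.

## VIII. Conclusion

For a fixed number of scans of a solid Lipschitz scene with known or detectable windows, root-$n$ odometry in linear time needs neither a map nor correspondences. For Gaussian noise and contour-free windows, (8) is the exact information, and bias-eliminated free-space volumes retain all of it.

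The results are asymptotic for each fixed scene, and we report no experiments. We claim no optimality against estimators that use the positions of occluding contours. Smooth grazing contours violate Assumption 1(a) and must be masked. Motion within a scan and horizons that grow with $n$ are left open.

## Appendix A. Proof of Proposition 1

Let $\bar\sigma_{kc}^2$ be the mean of $\sigma_k^2(s_i)$ over cell $c$. Let $\mathcal G$ be the event that the conclusion of Assumption 2 holds and
$$|\bar r_{kc}-\rho_k(s_c)|+|\hat\sigma_{kc}^2-\bar\sigma_{kc}^2|\le n^{-1/6}\quad\text{for all }k\text{ and all cells }c\subset U_k.\tag{10}$$
By the moment inequality for independent sums, the left side has $L^p$ norm $O(q^{-1}+h)=O(n^{-1/5})$ for every $p$. Markov's inequality and a union bound give $\mathbb P(\mathcal G)\to1$. On $\mathcal G$,
$$\sup_s|\hat d_k(s)-d_k(s)|=O(h+n^{-\beta_0}).\tag{11}$$
We also use that $y\mapsto d_k[y]$ is Lipschitz away from the origin.

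### A. The voxels that are used

Call $(a,k)$ *admissible* if
$$\operatorname{dist}(\delta a,S_k)\le7\delta\quad\text{and}\quad d_k[T_k^{-1}(\delta a)]\ge3\zeta/4.$$
This is a deterministic condition.

**Lemma 2.** *For large $n$ and admissible $(a,k)$, the ball $B=B(\delta a,8\delta)$ satisfies*
$$d_k[T_k^{-1}x]\ge\zeta/2\ \text{ on }B,\qquad B\cap V_k=B\cap\Omega,\qquad B\cap S_k=B\cap\partial\Omega.$$
*With probability tending to one, every pair with $\hat\omega_{ak}>0$ is admissible.*

*Proof.* The ball stays at distance at least $\rho_-/2$ from $p_k$, and $\delta=o(\zeta)$. This gives the first claim. The ball contains some $x_k(s)$, and $16\delta<(\zeta/2)^L/L$ for large $n$. Assumption 1(b) gives the second claim. The third follows by taking boundaries inside the open cone of the window.

On $\mathcal G$, the inequality $\hat v_{ak}>0$ puts an estimated surface point within $6\delta$ of $\delta a$. By (10), this point is within $n^{-1/6}+O_p(n^{-\beta})$ of $S_k$. A positive weight also requires $\hat d_k[\tilde T_k^{-1}(\delta a)]>\zeta$. Together with (11), these facts imply admissibility. ∎

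### B. Bias elimination

For a pixel contained in $U_k$, let $e_{ki}$ be $\rho_k(s_i)$ minus the mean of $\rho_k$ over the pixel. For other pixels put $e_{ki}=0$.

**Lemma 3.** *Uniformly over admissible pairs,*
$$\hat y_{ak}(T_k)-\mu_a=\frac1n\sum_i\big(\gamma\rho_k^2\,\chi_a\circ x_k\big)(s_i)\,\big(\sigma_k(s_i)\epsilon_{ki}+e_{ki}\big)+\mathcal R_{ak},\tag{12}$$
*where $\mathbb E[|\mathcal R_{ak}|1_{\mathcal G}]=\tilde O(n^{-3/5})$. Moreover,*
$$n^{-1/2}\sum_i|e_{ki}|\to0.\tag{13}$$

*Proof.* Drop the index $k$ and write $\Phi=\Phi_{a,T_k}$. Its derivatives through order three are $\tilde O(1)$ for bounded $r$. By Lemma 2, $\Phi(s,\cdot)$ vanishes unless $d(s)\ge\zeta/2$. On $\mathcal G$, all cells meeting this set are retained. We may therefore sum over this deterministic family of cells.

Let $\rho_c$ be the integral mean of $\rho$ over $c$. Both $s-s_c$ and $\rho(s)-\rho_c$ are $O(h)$ and have mean zero on $c$. Taylor's formula, (4) and Lemma 2 give
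$$\mu_a=h^2\sum_c\Phi(s_c,\rho_c)+\tilde O(h^2).$$

Write $\bar r_c=\rho_c+\bar e_c+\bar\epsilon_c$, where $\bar e_c$ and $\bar\epsilon_c$ are the cell averages of $e_i$ and $\sigma(s_i)\epsilon_i$. Then $|\bar e_c|\le L/N$, and every $L^p$ norm of $\bar\epsilon_c$ is $O(1/q)$. Expanded at $(s_c,\rho_c)$, the bracket in (5) equals
$$\Phi+\partial_r\Phi\,(\bar\epsilon_c+\bar e_c)+\tfrac12\partial_r^2\Phi\,\big(\bar\epsilon_c^2-\hat\sigma_c^2/q^2\big)$$
plus a remainder whose $L^1$ norm on $\mathcal G$ is $\tilde O(q^{-3}+(qN)^{-1})$.

We have $\mathbb E\bar\epsilon_c^2=\bar\sigma_c^2/q^2$ and $\mathbb E\hat\sigma_c^2=\bar\sigma_c^2+O(h^2)$. The variables $\bar\epsilon_c^2-\hat\sigma_c^2/q^2$ are thus independent, with means $O(h^2/q^2)$ and standard deviations $O(q^{-2})$. There are $O(h^{-2})$ cells, so their total contribution has $L^2$ norm $\tilde O(hq^{-2})$.

Finally, replace $\partial_r\Phi(s_c,\rho_c)$ by
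$$\partial_r\Phi(s_i,\rho(s_i))=(\gamma\rho^2\chi_a\circ x)(s_i).$$
Each coefficient changes by a deterministic $\tilde O(h)$, so the sum changes by $\tilde O(h/N)$ in $L^2$. All these errors are $\tilde O(n^{-3/5})$, which proves (12).

The left side of (13) is the integral over $Q$ of the step function $N|e_i|\le L$. Suppose $\rho$ is differentiable at $s\in U$. On the pixel containing $s$, it differs from an affine function by $o(1/N)$. The midpoint rule is exact for affine functions, so the step function tends to zero at $s$. It vanishes outside $U$. Rademacher's theorem and dominated convergence give (13). ∎

### C. The limit of the weights

Let $\sigma_{k,n}$ be the step function equal to $\sigma_k(s_i)$ on pixel $i$. Put
$$\lambda_a=\int_S\chi_a\,dS,\qquad H_a=\int_S\chi_ag\,dS.$$
For admissible pairs define, using (7),
$$v_{ak}=\int_{U_k}(\chi_a\circ x_k)\,\gamma^2\rho_k^4\sigma_{k,n}^2\,ds=\int_{S_k}\chi_a\frac{\sigma_{k,n}^2}{\sigma_k^2w_k}\,dS,$$
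and set $\omega_{ak}=W(d_k[T_k^{-1}(\delta a)],v_{ak})$. For other pairs set $\omega_{ak}=0$.

If $\lambda_a>0$, put $\bar w_a=\lambda_a\omega_a\in\mathbb R^m$ and $\bar g_a=H_a/\lambda_a$. Otherwise set both to zero. They are uniformly bounded, because Lemma 2 gives $v_{ak}\asymp\lambda_a$ for admissible pairs.

**Lemma 4.** $\displaystyle\sum_a\int_S\chi_a\big(|\bar w_a-w|+|\bar g_a-g|\big)\,dS\to0.$

*Proof.* The total integrand is bounded and $S$ has finite area. It therefore suffices to integrate over a compact set $S'\subset S$. Finitely many Lipschitz patches cover $S'$, so it meets $O(\delta^{-2})$ voxel supports. For fixed $\eta>0$, the voxels with $\lambda_a<\eta\delta^2$ contribute $O(\eta)$.

Fix $x\in S'$, and consider the remaining voxels with $\chi_a(x)>0$. If $x\notin S_k$, Lemma 2 shows that $(a,k)$ is not admissible. Hence $\bar w_{ak}=0=w_k(x)$.

If $x\in S_k$, then for large $n$ the pair is admissible and the first factor of $W$ equals one. At a Lebesgue point of $g$,
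$$|\bar g_a-g(x)|\le\frac1{\eta\delta^2}\int_{S\cap B(x,12\delta)}|g-g(x)|\,dS\to0.$$
In the same way, $v_{ak}/\lambda_a\to1/w_k(x)$ at a Lebesgue point of $1/w_k$ where $\sigma_k$ is continuous. Since $\delta^6/v_{ak}^2\to0$, we obtain $\bar w_{ak}\to w_k(x)$.

These statements hold for almost every $x$. Apply dominated convergence and then let $\eta\to0$. ∎

### D. Completion of the proof

Differentiating (5) in direction $\xi$ replaces $\chi_a$ by $\nabla\chi_a\cdot f_\xi=\operatorname{div}(\chi_af_\xi)$. For admissible pairs, (10) and Lemma 2 give, on $\mathcal G$,
$$\frac{d}{dt}\hat y_{ak}(\exp(t\xi)T_k)\Big|_{t=0}=\int_\Omega\operatorname{div}(\chi_af_\xi)+\tilde O(n^{-1/6})|\xi|=H_a^\top\xi+\tilde O(n^{-1/6})|\xi|.\tag{14}$$
On $\mathcal G$, the second derivatives of $\hat y_{ak}$ in the pose are $\tilde O(1)$ near $T_k$.

Replacing $\tilde T_k,\bar r_{kc},\hat\sigma_{kc}^2$ by $T_k,\rho_k(s_c),\bar\sigma_{kc}^2$ turns $\hat v_{ak}$ into a sum within $\tilde O(h)$ of $v_{ak}$. The function $W$ has size and Lipschitz constant $\tilde O(1)$. By (10), (11) and (14), there is therefore $\varepsilon>0$ such that
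$$\max_{(a,k)\text{ admissible}}\big(|\hat H_{ak}-H_a|+|\hat\omega_{ak}-\omega_{ak}|\big)=O_p(n^{-\varepsilon}).\tag{15}$$

There are $\tilde O(1)$ voxels. With probability tending to one, the rows and columns of $\Lambda(\hat\omega_a)$ belonging to inadmissible pairs vanish. Homogeneity of $\Lambda$ gives
$$\hat J=\sum_a\lambda_a\Lambda(\bar w_a)\otimes\bar g_a\bar g_a^\top+o_p(1).$$
Lemma 4 now proves (i). By (14) and the bound on second derivatives, the derivative of $\xi\mapsto\Psi(\exp(\xi)\mathbf T)$ has the same expansion, uniformly for $|\xi|\le n^{-\beta'}$. This proves (ii).

For (iii), the identity $\Lambda\mathbf 1=0$ cancels the unknown scene exactly:
$$\Psi(\mathbf T)=\sum_a\hat B_a\Lambda(\hat\omega_a)\big(\hat y_a(\mathbf T)-\mu_a\mathbf 1\big).$$
By Lemma 3, each admissible residual has $L^1$ norm $\tilde O(n^{-1/2})$ on $\mathcal G$. By (15), we may replace the estimated coefficients by deterministic ones at a cost $o_p(n^{-1/2})$. This step needs no independence between the weights and the residuals.

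Write $\Lambda_k$ for column $k$ of $\Lambda$, and set
$$\varphi_{k,n}=\sum_a\chi_a\,\Lambda_k(\bar w_a)\otimes\bar g_a,\qquad \varphi_k=\Lambda_k(w)\otimes g.$$
The functions $\varphi_{k,n}$ are uniformly bounded. Summing (12) and then applying (13) gives $\sqrt n\Psi(\mathbf T)=Z_n+o_p(1)$, where
$$Z_n=n^{-1/2}\sum_{k,i}\big(\gamma\rho_k^2\sigma_k\,\varphi_{k,n}\circ x_k\big)(s_i)\,\epsilon_{ki}.\tag{16}$$

By Lemma 4 and boundedness, $\varphi_{k,n}\to\varphi_k$ in $L^2(S)$. Moreover, $\varphi_{k,n}$ is $O(1/\delta)$-Lipschitz, and $\varphi_{k,n}\circ x_k$ vanishes unless $d_k\ge\zeta/2$. As step functions on $Q$, the coefficients in (16) therefore converge in $L^2$ to
$$z_k=1_{U_k}\,\gamma\rho_k^2\sigma_k\,\varphi_k\circ x_k.\tag{17}$$
Direct calculation gives $\sum_{k:w_k>0}\Lambda_k(w)\Lambda_k(w)^\top/w_k=\Lambda(w)$. Together with (7), this yields
$$\operatorname{Cov}Z_n\to\sum_k\int_{S_k}\frac{\varphi_k\varphi_k^\top}{w_k}\,dS=J.$$
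The coefficients are bounded, so the Lindeberg theorem proves (iii). ∎

## Appendix B. Analysis of the Algorithms

### A. Proof of Theorem 1

We have $\bar{\mathbf T}=\exp(-E\bar\xi_n/\sqrt n)\mathbf T$ and $\bar\xi_n=O_p(1)$. Proposition 1 gives $\hat\Sigma\to\Sigma$ in probability and
$$\sqrt n\Psi(\bar{\mathbf T})=Z_n-JE\bar\xi_n+o_p(1).$$
By (1),
$$\sqrt n\log(\hat{\mathbf X}\mathbf X^{-1})=-\Sigma\big(E^\top Z_n+P^{-1}\bar\xi_n\big)+o_p(1).\tag{18}$$
The two terms in parentheses are independent and asymptotically normal. Their limiting covariances sum to $\Sigma^{-1}$. ∎

### B. Accuracy of the coarse estimate

**Lemma 5.** *Under the conditions of Theorem 2, $\log(\tilde{\mathbf T}\mathbf T^{-1})=O_p(n^{-\beta})$ with $\beta=\min\{\beta_0,1/(20m)\}$.*

*Proof.* For $y=ru(s)$ with $r>0$ and $s\in U_l$, define
$$D_l(y)=\min\{rd_l(s),\ \rho_l(s)-r\}_+.$$
Set $D_l=0$ elsewhere. This function is continuous and is positive exactly on $T_l^{-1}V_l$. The second term can be the smaller one only when $r\ge\rho_-/2$. Hence $D_l$ has a uniform local Lipschitz constant where it is positive, and so it is globally Lipschitz.

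On $\mathcal G$, (10) and (11) give $\sup|\hat D_l-D_l|=O(n^{-\beta})$. True surface points lie outside every $V_l$. Evaluating at the net point nearest to $\mathbf T$ therefore shows that $\hat{\mathcal E}(\tilde{\mathbf T})=O(n^{-\beta})$.

For $k\ne l$ and $x\in S_k$, put
$$\mathcal E_{klx}(\mathbf T')=D_l\big((T_l')^{-1}T_k'T_k^{-1}x\big).$$
For fixed $x$ and large $n$, the cell corresponding to $x$ is retained on $\mathcal G$. Thus $\mathcal E_{klx}\le\hat{\mathcal E}+O(n^{-\beta})$ uniformly on $\mathcal K$. It suffices to find finitely many triples $(k,l,x)$ and $c>0$ with
$$\max\mathcal E_{klx}(\mathbf T')\ge c\operatorname{dist}(\mathbf T',\mathbf T)\quad\text{on }\mathcal K.\tag{19}$$

Consider the points $x\in S_k\cap S_l$ at which both range functions are differentiable. By (9) and $J_\circ\succ0$, the corresponding forms $g(x)^\top(\xi_k-\xi_l)$ have no common nonzero null vector with $\xi_1=0$. Choose finitely many with the same property.

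At each chosen point, the function $\rho_l(s)-r$ has world-frame gradient $-\nu/\cos\alpha_l$. Hence
$$\mathcal E_{klx}(\exp(\xi)\mathbf T)=\Big(-\frac{g(x)^\top(\xi_k-\xi_l)}{\cos\alpha_l}\Big)_++o(|\xi|).$$
Using both orders $(k,l)$ and $(l,k)$ proves (19) near $\mathbf T$.

Every other tuple in $\mathcal K$ is incompatible, so some $\mathcal E_{klx}$ is positive there. Continuity and compactness provide finitely many further triples that give (19) on all of $\mathcal K$. ∎

### C. Proof of Theorem 2

Lemma 5 permits the use of Proposition 1. Put $e^{(j)}=\log(\mathbf T^{(j)}\mathbf T^{-1})_\circ$. By Proposition 1 and (1), there is $\eta_n=o_p(1)$, not depending on $j$, such that $|e^{(j)}|\le n^{-\beta/2}$ implies
$$\big|e^{(j+1)}+J_\circ^{-1}\Psi_\circ(\mathbf T)\big|\le\eta_n\big(|e^{(j)}|+|\Psi(\mathbf T)|\big).$$
Since $\Psi(\mathbf T)=O_p(n^{-1/2})$, with probability tending to one all iterates stay in this ball and $\eta_n\le1/3$. After $\lceil\log n\rceil$ steps, the initial error has been multiplied by at most $1/n$. Therefore
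$$\sqrt n\log(\hat{\mathbf T}\mathbf T^{-1})_\circ=-J_\circ^{-1}Z_{n,\circ}+o_p(1).\tag{20}$$
Proposition 1(i) and (iii) complete the proof. ∎

## Appendix C. Proof of Theorem 3

In this appendix, $\xi_k\in\mathbb R^6$ is the pose part of the perturbation of scan $k$. Without an IMU, read $E$ as the identity.

### A. Perturbation of the ranges

**Lemma 6.** *Let $\rho_{k,\tau}$ be the range function under $\mathbb P_{n,\tau}$. The step function with values $\sqrt n\,(\rho_{k,\tau}-\rho_k)(s_i)1_{U_k}(s_i)$ converges in $L^2(Q)$ to*
$$\dot\rho_{k,\tau}=1_{U_k}\frac{\nu^\top b-g^\top\xi_k}{\cos\alpha_k}.$$

*Proof.* Define $\psi(T_k(ru(s)))=\rho_k(s)-r$. Assumption 1 on $U_k'$ shows that, in a neighbourhood of the compact set $x_k(\bar U_k)$, the function $\psi$ is Lipschitz and $\Omega=\{\psi>0\}$.

The perturbed beam is in free space at range $r$ exactly when $G_n(T_k(ru(s)))\in\Omega$, where
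$$G_n=(\mathrm{id}+b/\sqrt n)^{-1}\circ\exp(\xi_k/\sqrt n)=\mathrm{id}+n^{-1/2}(f_{\xi_k}-b)+O(1/n).$$
The expansion holds in $C^1$ on bounded sets.

Fix a small $\eta>0$. The beam segments with $s\in\bar U_k$ and $0\le r\le\rho_k(s)-\eta$ form a compact subset of $\Omega$. They remain free for large $n$.

On $|r-\rho_k(s)|\le\eta$, the function $\psi\circ G_n$ is uniformly Lipschitz and differs from $\psi$ by $O(n^{-1/2})$. For large $n$ it decreases in $r$ at rate at least $1/2$. Its unique zero is therefore $\rho_{k,\tau}(s)$, which is Lipschitz in $s$ and uniformly within $O(n^{-1/2})$ of $\rho_k(s)$. In particular, the perturbed scene again satisfies Assumption 1.

Let $\rho_k$ be differentiable at $s\in U_k$, and let $s_i$ be the centre of its pixel. Both $x_k(s_i)$ and $G_n(T_k(\rho_{k,\tau}(s_i)u(s_i)))$ are zeros of $\psi$ within $O(n^{-1/2})$ of $x_k(s)$. Their difference thus has normal component $o(n^{-1/2})$. That is,
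$$(\rho_{k,\tau}-\rho_k)(s_i)\cos\alpha_k+n^{-1/2}(g^\top\xi_k-\nu^\top b)=o(n^{-1/2}),$$
with the coefficients evaluated at $x_k(s)$. Since $\partial U_k$ is null, dominated convergence proves the lemma. ∎

### B. The lower bound

The ranges are independent Gaussians whose variances do not depend on $\tau$. By Lemma 6, their log likelihood ratio is
$$n^{-1/2}\sum_{k,i}\big\langle\dot\rho_{k,\tau}/\sigma_k\big\rangle_i\,\epsilon_{ki}-\tfrac12\mathcal I(\tau)+o_p(1).$$
Here $\langle\cdot\rangle_i$ is the pixel mean, the sum is over beams in the windows, and by (7),
$$\mathcal I(\tau)=\sum_k\int_Sw_k(\nu^\top b-g^\top\xi_k)^2\,dS.$$
The first term is Gaussian and linear in $\tau$, with variance tending to $\mathcal I(\tau)$.

For the IMU, observing $\bar{\mathbf X}$ is equivalent to observing $\sqrt n\log(\bar{\mathbf X}\mathbf X^{-1})$. As a function of $z$, this converges to $\xi-z$ in $C^1$ on compact sets. Its law therefore converges in total variation to $\mathcal N(\xi,P)$. Since the loss is bounded, we may replace it by this Gaussian observation, which adds the information $P^{-1}$.

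The minimizer in (9) is
$$\kappa_\xi=\frac{\sum_kw_k\,g^\top\xi_k}{\mathbf 1^\top w},$$
which is linear in $\xi$. Completing the square gives
$$\mathcal I(\xi,b)=\xi^\top E^\top JE\xi+\int_S(\mathbf 1^\top w)(\nu^\top b-\kappa_\xi)^2\,dS.$$
Smooth compactly supported fields are dense in $L^2(S;\mathbb R^3)$. Approximate $\kappa_\xi\nu$ for $\xi$ in a basis and extend linearly. For any $\eta>0$, this gives fields $b_\xi$ for which the last integral is at most $\eta|\xi|^2$.

Apply Lemma 1 to the submodel $\xi\mapsto(\xi,b_\xi)$ and the estimator $\hat\tau_n=\sqrt n\log(\check{\mathbf X}\mathbf X^{-1})$. For fixed $\xi$, the difference between $\ell(\hat\tau_n-\xi)$ and the loss in $\mathcal R$ tends to zero uniformly. This follows from (1), because $\ell$ is continuous and constant outside a bounded set.

As $\eta\to0$, the information of the submodel tends to $\Sigma^{-1}$. This proves the inequality in (i). Omitting the IMU and setting $\xi_1=0$ proves the inequality in (ii).

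### C. Attainment

Retain the cells inside the known windows. The likelihood expansion and the total variation limit above show that $\mathbb P_{n,\tau}$ is contiguous to $\mathbb P_{n,0}$. Thus (18) and (20) remain valid under $\mathbb P_{n,\tau}$, with $Z_n$ and $\bar\xi_n$ computed relative to the unperturbed model.

The covariance of $Z_n$ is unchanged. By (17), Lemma 6 and (7), its mean tends to
$$\sum_k\int_{U_k}z_k\frac{\dot\rho_{k,\tau}}{\sigma_k}\,ds=\int_S\sum_k\varphi_k(\nu^\top b-g^\top\xi_k)\,dS=-JE\xi.$$
The deformation $b$ drops out because $\sum_k\varphi_k=0$. Also $\bar\xi_n\Rightarrow\mathcal N(-\xi,P)$.

The right side of (18) therefore tends to $\mathcal N(\xi,\Sigma)$, and that of (20) tends to $\mathcal N(\xi_\circ,J_\circ^{-1})$. By (1), the errors relative to the perturbed truth have the centred limits of Theorems 1 and 2 for every $\tau$. The loss is bounded and continuous, so both bounds are attained. ∎

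## Appendix D. Proof of Proposition 2

Fix a scan, and let $\varrho$ be its range function on the whole unit sphere. Each edge of the polyhedron projects into a great circle. These circles divide the sphere into finitely many open regions. In each region a single face is hit, so $1/\varrho$ is a linear function of the direction.

The complement of $\Omega$ is the closure of its interior. Hence, on the boundary of a region, $\varrho$ is the smallest of its limits from adjacent regions. The closure $\Gamma$ of the discontinuity set is therefore a finite union of closed arcs that meet only at endpoints. Along each arc, the jump of $1/\varrho$ is a linear function that is not identically zero.

Put $U_k=Q\setminus u^{-1}(\Gamma)$, which has full measure. Off $\Gamma$, the function $1/\varrho$ is continuous and has finitely many linear pieces. Since $\varrho$ is bounded, Assumption 1(a) follows.

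Near a direction outside $\Gamma$, the points hit form an open subset of $\partial\Omega$, by invariance of domain. In a small polar box around the point hit, $\partial\Omega$ is thus the graph of $\varrho$. The part of the box behind the graph is connected, misses $\partial\Omega$, and contains points outside $\Omega$. It therefore lies outside $\Omega$.

Consequently, the visible region and $\Omega$ agree in a ball about the point hit. The largest such radius, capped at one, is a positive, continuous, semialgebraic function off $\Gamma$. By the Łojasiewicz inequality [21, Sec. 2.6], such a function is at least a constant times a power of the distance to $\Gamma$. If $\Gamma$ is empty, it is bounded below by compactness.

Both the distance from $u(s)$ to $\Gamma$ and the distance from $x_k(s)$ to the boundary of the window's cone are at least a constant times $d_k(s)$. This proves Assumption 1(b).

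It remains to check the retained cells, on the event (10). A flagged cell lies within $O(h)$ of $\mathbb R^2\setminus U_k$. Otherwise the compared means would differ by at most $2n^{-1/6}+O(h)<n^{-1/7}$. So every cell farther than $n^{-1/10}$ from $\mathbb R^2\setminus U_k$ is retained for large $n$.

Conversely, put $\eta=n^{-1/8}$. The jump along each arc has at most simple zeros. Thus, for a constant $c>0$, each point of $\Gamma$ is within $\eta$ of a point of the same arc where the jump and the distance to all other arcs are both at least $c\eta$.

Suppose the first point is $u(s)$ with $s\in Q$ farther than $n^{-1/9}/2$ from $\partial Q$. Near the second point there are two cells in $U_k$ on opposite sides of the arc, with centres within $10h$. Their means differ by at least $c\eta-O(h)-2n^{-1/6}>n^{-1/7}$, so they are flagged. Every cell that meets $\mathbb R^2\setminus U_k$ is therefore discarded, and Assumption 2 holds with $\beta_0=1/10$. ∎
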